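\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bq}{\mathbf{Q}}
\newcommand{\ldtz}{\texttt{LD2Z}}
\newcommand{\pdtz}{\texttt{PD2Z}-$\nu$}

\title{A short proof of the error bound for Q-learning\\ with learning rates that decay to zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With the learning rate $\eta_t=\eta(1-t/n)^\nu$, Q-learning forgets its initialization exponentially fast and finishes with an error of order $n^{-\nu/(2(\nu+1))}$. This is the main theorem of Bonnerjee, Lou and Wu, whose argument rests on a two-case estimate of a weighted sum of step-sizes by Gamma integrals. We give a one-page proof that avoids this sum. The error is dominated by one scalar recursion. After raising that recursion to the power $1+1/\nu$, a one-line induction solves it at all times. The originally printed inequality is false in four respects, as we show by examples, so we prove it in corrected form. Both rates are retained, and the final-iterate bound holds under exactly the original hypotheses. As an application, we recover the central limit theorem for tail averages, with an explicit covariance.
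\end{abstract}

\section{Introduction}
Q-learning \citep{WD} estimates the optimal action-value function $\bq^\star$ of a Markov decision process from sampled transitions. Its behavior depends heavily on the learning rate. Constant steps erase the starting point quickly but leave a lasting error. Polynomially decaying steps are consistent, but erase the starting point slowly.

When the number $n$ of iterations is known, one can use the power-law decay to zero (\pdtz) schedule $\eta_t=\eta(1-t/n)^\nu$, whose case $\nu=1$ is linear decay to zero (\ldtz). The main theorem of \citet[Theorems 1.1 and 3.3]{BLW}, henceforth BLW, says that this schedule has both advantages. Apart from an exponentially decaying term, the $\mathcal L_p$ error is of order $\sqrt{\eta_t}$ until about $n^{\nu/(\nu+1)}$ steps remain, and of order $n^{-\nu/(2(\nu+1))}$ afterwards. In this article we obtain both regimes from one elementary induction.

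\subsection{Main contributions}
\begin{itemize}
\item \textbf{A short proof of the error bound.} The argument uses the triangle inequality, convexity and one standard moment inequality, whose proof is included.
\begin{theorem}[Theorem \ref{thm:main}, Informal]
For $p\ge2$, $n\ge2$ and $t\le n$, the iterates with the \pdtz\ schedule satisfy
\[
\|\bq_t-\bq^\star\|_p\lesssim e^{-ct}|\bq_0-\bq^\star|+\sqrt{\eta_t+n^{-\nu/(\nu+1)}}.
\]
\end{theorem}
The key observation is that $\eta_t^{1+1/\nu}$ decreases in one step by at most a fixed multiple of $\eta_t$. The contraction gained in that step is also proportional to $\eta_t$, so one additive constant absorbs the decrease at every time.

\item \textbf{The correct form of the statement.} The explicit inequality printed in BLW is false, so it cannot be proved verbatim. Proposition \ref{prop:examples} shows that each of our four changes is needed. It also shows that, for $p=2$, $\eta\le1$ and discount factor at least $1/2$, our noise term is optimal up to an absolute constant.

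\item \textbf{Distribution theory.} The corrected bound still yields the central limit theorem of BLW, and we identify its covariance (Section \ref{se:clt}).
\end{itemize}

\subsection{Related literature}
\citet{GWBLW} analyzed \ldtz\ for stochastic gradient descent. For Q-learning, BLW compare greedy and optimal policies to obtain a recursion. They unroll it and bound $\sum_s\eta_s^2\prod_{s<j\le t}(1-c\eta_j)$ separately in the two regimes (their Lemmas 12.1 and 12.2). We know of no other proof for this schedule, but several general methods are close to ours.

Subtracting an averaged noise sequence is a classical device \citep{Tsi}. Our Step I is the version of \citet{Wai}, which averages the i.i.d.\ noise at $\bq^\star$. \citet{Cha}, following \citet{BC}, uses averaged noise to give an elementary analysis of contractive stochastic approximation with steps $\beta/(t+h)$. Both Wainwright and Chandak solve one recursion for the noise and feed the result into a second. \citet{CMSS} obtain a single mean-square recursion for small steps by constructing a smooth Moreau envelope. The potential in our Step II is modeled on the expression minimized in that envelope. We evaluate it at one explicit splitting, and so need no properties of the envelope.

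Solving such recursions by induction is in the tradition of Chung's lemma. The general version of \citet{JLMQ} treats the cosine schedule, which also vanishes at the horizon, by splitting the time range and applying an extension lemma. Our Step III needs no splitting. Jensen's inequality is also used to raise a Q-learning recursion to a power by \citet{Peng}, for constant steps and a different purpose. Compared with a proof assembled from these works, ours dispenses with the second recursion (or the envelope) and with the division of time into regimes.

\subsection{Notation}
We write $|x|$ and $|x|_\infty$ for the Euclidean and maximum norms on $\R^D$. For a random vector, $\|X\|_p=(\IE|X|^p)^{1/p}$ and $\|X\|_{p,\infty}=(\IE|X|_\infty^p)^{1/p}$. Thus $\|X\|_{p,\infty}\le\|X\|_p\le\sqrt D\,\|X\|_{p,\infty}$. Constants hidden in $\lesssim$ do not depend on $t$, $n$ or $\bq_0$. The dependence of $\eta_t$ and $\bq_t$ on $n$ is suppressed.

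\section{Preliminaries of Q-learning}
Fix finite state and action spaces $\mathcal S$ and $\mathcal A$, put $D=|\mathcal S\times\mathcal A|$, and let $\gamma\in(0,1)$ be the discount factor. At time $t$ we observe a reward $R_t(s,a)$ and a next state $S_t(s,a)$ for every pair $(s,a)$. The observations are i.i.d.\ in $t$, with arbitrary dependence between pairs. The empirical and population Bellman operators are
\[
(\widehat B_t\bq)(s,a)=R_t(s,a)+\gamma\max_{a'}\bq(S_t(s,a),a'),\qquad B\bq=\IE\widehat B_t\bq .
\]
For every sample,
\begin{equation}\label{eq:contract}
|\widehat B_t\bq-\widehat B_t\bq'|_\infty\le\gamma|\bq-\bq'|_\infty ,
\end{equation}
and $\bq^\star$ is the unique fixed point of $B$. Starting from a deterministic $\bq_0$, the algorithm runs
\begin{equation}\label{eq:Q}
\bq_t=(1-\eta_t)\bq_{t-1}+\eta_t\widehat B_t\bq_{t-1},\qquad \eta_t=\eta(1-t/n)^\nu,\quad 1\le t\le n.
\end{equation}
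We write $\Delta_t=\bq_t-\bq^\star$ for the error and $Z_t=\widehat B_t\bq^\star-\bq^\star$ for the Bellman noise. The $Z_t$ are i.i.d.\ and centered.

\section{Q-learning dynamics with the \pdtz\ schedule}
The error bound needs only a moment condition.
\begin{assumption}\label{ass:moment}
For some $p\ge2$, $\Theta_p:=\IE|Z_1|^p<\infty$. We put $\sigma_p=\sqrt{p-1}\,\Theta_p^{1/p}$.
\end{assumption}

\subsection{Non-asymptotic error bound}
\begin{theorem}\label{thm:main}
Grant Assumption \ref{ass:moment}, and let $\nu>0$ and $0<\eta<2/(1+\gamma)$. Put
\[
\kappa=\min\{1,\,2/\eta-1\}-\gamma>0,\qquad
\delta_n=\eta\Big(\frac{\nu+1}{\kappa\eta n}\Big)^{\frac{\nu}{\nu+1}},
\]
so that $\kappa=1-\gamma$ when $\eta\le1$. Then, for all $1\le t\le n$,
\begin{equation}\label{eq:main}
\|\bq_t-\bq^\star\|_{p,\infty}\le|\bq_0-\bq^\star|_\infty\prod_{j=1}^t(1-\kappa\eta_j)+\frac{\sigma_p}{\kappa}\sqrt{\eta_t+\delta_n}.
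\end{equation}
\end{theorem}
The proof is in Appendix A.

\begin{remark}[The choice of $\nu$]
The constant in BLW grows doubly exponentially in $\nu$, which leads them to the choice $\nu\asymp\log\log n$. There is no such growth in \eqref{eq:main}. For $n\ge3$ and $\nu+1=\log n$ we get $\delta_n\le e\log n/(\kappa n)$, so the final error is $O(\sqrt{\log n/n})$.
\end{remark}

\subsection{Comparison with the original statement}
Put $c_2=(1-\gamma)^2+2(p-1)\gamma^2$. In addition to Assumption \ref{ass:moment}, BLW require
\begin{equation}\label{eq:range}
\nu\ge1/p,\qquad 0<\eta<2(1-\gamma)/c_2 .
\end{equation}
Let $c_3=1-\gamma-\eta c_2/2$ and $\tau_n=2^\nu\eta(c_3\eta n)^{-\nu/(\nu+1)}$. Their transient regime, $t\le n-2(c_3\eta)^{-1/(\nu+1)}n^{\nu/(\nu+1)}$, is exactly the set where $\eta_t\ge\tau_n$. The remaining times form their convergence regime. In this notation, their Theorem 3.3 asserts that
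\begin{equation}\label{eq:printed}
\|\Delta_t\|_p\le e^{-c_3\eta t(1-1/n)^\nu}|\Delta_0|+\frac{2\sigma_p}{\sqrt{c_3}}
\begin{cases}\sqrt{K_1\eta_t},&\eta_t\ge\tau_n,\\ \sqrt{K_2\tau_n},&\eta_t<\tau_n,\end{cases}
\end{equation}
where
\[
K_1=8^\nu\big(1+\tfrac14\Gamma(2\nu+1)\big)\ge1,\qquad
K_2=8^\nu e^{2^{\nu+1}/(\nu+1)}(\nu+1)^{\frac{\nu}{\nu+1}}\Gamma\big(\tfrac{2\nu+1}{\nu+1}\big)\ge1 .
\]
Theorem \ref{thm:main} gives the same two rates with the same threshold.

\begin{corollary}\label{cor:two}
In the setting of Theorem \ref{thm:main}, suppose $c_3>0$ and put $K=1+\max\{1,c_3/\kappa\}$. Then
\[
\|\Delta_t\|_{p,\infty}\le\exp\Big(-\frac{\kappa\eta t(1-1/n)^{\nu+1}}{\nu+1}\Big)|\Delta_0|_\infty+\frac{\sigma_p}{\kappa}
\begin{cases}\sqrt{K\eta_t},&\eta_t\ge\tau_n,\\ \sqrt{K\tau_n},&\eta_t<\tau_n.\end{cases}
\]
\end{corollary}

For $\eta\le1$ we have $c_3\le\kappa$ and $K=2$, so this noise term is at most $(2(1-\gamma))^{-1/2}$ times the one in \eqref{eq:printed}. The corollary differs from \eqref{eq:printed} in the exponent, the norm, the power of $1-\gamma$, and the condition $\eta<2/(1+\gamma)$. The next result, proved in Appendix B, accounts for all four differences.

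\begin{proposition}\label{prop:examples}
Let $p=2$. Under \eqref{eq:range}, inequality \eqref{eq:printed} fails in each of the following ways.
\begin{enumerate}
\item[(i)] Its first term can be too small by a factor exponential in $n$, in an example where \eqref{eq:main} is an equality.
\item[(ii)] In the Euclidean norm, it can be too small by a factor of order $\sqrt D$.
\item[(iii)] Its noise term can be too small by a factor of order $(1-\gamma)^{-1/2}$, in both regimes. Indeed, for any $\gamma$, $\nu$ and $\eta\le1$, there is an example with $\Delta_0=0$ and $\sigma_2>0$ in which, for all large $n$ and all $n/2\le t\le n$,
\[
\|\Delta_t\|_{2,\infty}\ge\frac{\gamma}{13}\cdot\frac{\sigma_2}{\kappa}\sqrt{\eta_t+\delta_n}.
\]
\item[(iv)] If $\eta\ge2/(1+\gamma)$, the error in the transient regime can be unbounded over $t$ and $n$, so no change of constants repairs the bound there.
\end{enumerate}
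\end{proposition}

Condition \eqref{eq:range} allows $\eta\ge2/(1+\gamma)$ only when $\gamma<1/p$. The early steps then exceed $1$ and can amplify the error. Even so, the bound in the convergence regime survives, as Appendix C deduces from Theorem \ref{thm:main}.

\begin{proposition}\label{prop:large}
Grant Assumption \ref{ass:moment} and \eqref{eq:range}, and let $\eta\ge2/(1+\gamma)$. Define $\delta_n$ with $1-\gamma$ in place of $\kappa$. There are $c,n_0>0$, depending only on $\gamma,\eta,\nu$, such that for $n\ge n_0$ and $(1-c)n\le t\le n$,
\[
\|\Delta_t\|_{p,\infty}\le e^{-cn}\big(|\Delta_0|_\infty+\sigma_p\big)+\frac{\sigma_p}{1-\gamma}\sqrt{\eta_t+\delta_n}.
\]
\end{proposition}

Consequently, on the whole range \eqref{eq:range} and in the Euclidean norm,
\[
\|\bq_n-\bq^\star\|_p\lesssim e^{-cn}|\bq_0-\bq^\star|+n^{-\frac{\nu}{2(\nu+1)}} .
\]
This is Theorem 1.1 of BLW, with no modification.

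\subsection{Tail Polyak-Ruppert averages}\label{se:clt}
For a policy $\pi$, let $H^\pi$ be the transition matrix it induces on state-action pairs. Let $\pi_\bq$ denote the greedy policy of $\bq$. In this subsection only, we adopt Assumption 3.2 of BLW.
\begin{assumption}\label{ass:lip}
For some optimal policy $\pi^\star$ and some $L<\infty$, every $\bq\in\R^D$ satisfies $|(H^{\pi_\bq}-H^{\pi^\star})(\bq-\bq^\star)|_\infty\le L|\bq-\bq^\star|_\infty^2$.
\end{assumption}

\begin{theorem}\label{thm:clt}
Grant Assumptions \ref{ass:moment} and \ref{ass:lip} and condition \eqref{eq:range}. Fix $b>0$, put $N=n^{\nu/(\nu+1)}$ and $G=I-\gamma H^{\pi^\star}$, and let $\bar\bq_n$ be the average of the last $\lfloor bN\rfloor$ iterates. Then $\sqrt N(\bar\bq_n-\bq^\star)$ converges weakly to $\mathcal N(0,\Sigma)$, where
\[
\Sigma=\frac1{b^2}\int_0^\infty F(x)\operatorname{Cov}(Z_1)F(x)^\top dx,\qquad
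F(x)=\eta x^\nu\int_0^{x\wedge b}e^{-\frac{\eta(x^{\nu+1}-y^{\nu+1})}{\nu+1}G}\,dy .
\]
\end{theorem}
This is Theorem 3.10 of BLW, where $\Sigma$ is left implicit. The proof is in Appendix D.

\section{Discussion \& Limitations}
The two regimes of the \pdtz\ schedule correspond to the two terms of $\eta_t+\delta_n$, and the proof never has to distinguish them. The argument does use synchronous sampling, through the sample-wise contraction \eqref{eq:contract} and the independence of the $Z_t$. Like BLW, we measure the noise in the Euclidean norm. For bounded noise spread over many coordinates, this gives a worse dependence on $D$ than the logarithmic one of \citet{Wai}. We do not revisit the strong invariance principles of BLW.

\newpage
\section{Appendix A: Proof of the error bound}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\kappa+\gamma=\min\{1,2/\eta-1\}$ and $0\le\eta_t\le\eta$,
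\begin{equation}\label{eq:step}
(1-\eta_t)^2\le|1-\eta_t|\le1-(\kappa+\gamma)\eta_t .
\end{equation}
In particular, $\kappa\eta_t\in[0,1]$. Write $\Pi_t=\prod_{j\le t}(1-\kappa\eta_j)$.

\subsection{Step I}
We first subtract the averaged noise. Let $W_0=0$ and $W_t=(1-\eta_t)W_{t-1}+\eta_tZ_t$. By \eqref{eq:Q},
\[
\Delta_t-W_t=(1-\eta_t)(\Delta_{t-1}-W_{t-1})+\eta_t(\widehat B_t\bq_{t-1}-\widehat B_t\bq^\star).
\]
By \eqref{eq:contract}, the last bracket has maximum norm at most $\gamma|\Delta_{t-1}-W_{t-1}|_\infty+\gamma|W_{t-1}|$. Also, $Z_t$ is centered and independent of $W_{t-1}$, so Lemma \ref{lem:smooth} applies to $W_t$. With \eqref{eq:step}, these two facts give
\begin{align*}
\|\Delta_t-W_t\|_{p,\infty}&\le(1-\kappa\eta_t)\|\Delta_{t-1}-W_{t-1}\|_{p,\infty}+\gamma\eta_t\|W_{t-1}\|_p,\\
\|W_t\|_p^2&\le(1-(\kappa+\gamma)\eta_t)\|W_{t-1}\|_p^2+\sigma_p^2\eta_t^2 .
\end{align*}
Define $u_t,w_t\ge0$ by $u_0=w_0=0$ and
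\[
u_t=(1-\kappa\eta_t)u_{t-1}+\kappa\eta_tw_{t-1},\qquad
w_t^2=(1-(\kappa+\gamma)\eta_t)w_{t-1}^2+\eta_t^2 .
\]
Comparing the recursions, $\|W_t\|_p\le\sigma_pw_t$ and $\|\Delta_t-W_t\|_{p,\infty}\le\Pi_t|\Delta_0|_\infty+\sigma_p\gamma u_t/\kappa$.

\subsection{Step II}
Next we merge the two recursions. Put $v_t=\gamma u_t^2+\kappa w_t^2$. Since $\gamma+\kappa\le1$, the Cauchy--Schwarz inequality gives $\gamma u_t+\kappa w_t\le\sqrt{v_t}$. Hence
\begin{equation}\label{eq:reduce}
\|\Delta_t\|_{p,\infty}\le\Pi_t|\Delta_0|_\infty+\frac{\sigma_p}{\kappa}\sqrt{v_t}.
\end{equation}
By convexity, $u_t^2\le(1-\kappa\eta_t)u_{t-1}^2+\kappa\eta_tw_{t-1}^2$. Multiply by $\gamma$ and add $\kappa w_t^2$. The terms $\pm\gamma\kappa\eta_tw_{t-1}^2$ cancel, leaving
\begin{equation}\label{eq:v}
v_t\le(1-\kappa\eta_t)\,v_{t-1}+\kappa\eta_t\cdot\eta_t .
\end{equation}

\subsection{Step III}
Finally we solve \eqref{eq:v}. Let $q=1+1/\nu$ and $\eta_{n+1}=0$. Since $\eta_t^q=\eta^q(1-t/n)^{\nu+1}$, the mean value theorem gives
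\begin{equation}\label{eq:drop}
\eta_t^q-\eta_{t+1}^q\le\frac{\nu+1}{n}\,\eta^q(1-t/n)^\nu=\kappa\eta_t\,\delta_n^q
\end{equation}
for $t<n$. At $t=n$ both sides vanish. We claim that $v_t^q\le\eta_{t+1}^q+\delta_n^q$ for $0\le t\le n$. This is clear for $t=0$. If it holds at $t-1$, then \eqref{eq:v}, the convexity of $x^q$ and \eqref{eq:drop} give
\[
v_t^q\le(1-\kappa\eta_t)(\eta_t^q+\delta_n^q)+\kappa\eta_t\,\eta_t^q
=\eta_t^q-\kappa\eta_t\delta_n^q+\delta_n^q\le\eta_{t+1}^q+\delta_n^q .
\]
Thus $v_t\le\eta_{t+1}+\delta_n\le\eta_t+\delta_n$, and \eqref{eq:reduce} yields \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
The steps decrease, so
\[
\sum_{j\le t}\eta_j\ge\frac tn\sum_{j\le n}\eta_j\ge\frac{\eta t}{n}\int_1^n(1-x/n)^\nu\,dx=\frac{\eta t(1-1/n)^{\nu+1}}{\nu+1}.
\]
This bounds $\Pi_t\le\exp(-\kappa\sum_{j\le t}\eta_j)$. Since $\nu+1\le2^{\nu+1}$, we also have $\delta_n/\tau_n=2^{-\nu}((\nu+1)c_3/\kappa)^{\nu/(\nu+1)}\le K-1$. Hence $\eta_t+\delta_n\le K\max\{\eta_t,\tau_n\}$.
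\end{proof}

\section{Appendix B: Necessity of the corrections}
\begin{proof}[Proof of Proposition \ref{prop:examples}]
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ uniform signs.

(i) Take one state, one action, zero reward and $\bq_0=1$, with $\gamma=1/2$, $\eta=1/3$ and $\nu=1$. Then $\sigma_2=0$ and $\Delta_t=\prod_{j\le t}(1-\eta_j/2)$, so \eqref{eq:main} is an equality. Since $1-x\ge e^{-6x/5}$ on $[0,1/6]$, we get $\Delta_n\ge e^{-(n-1)/10}$. But $c_3=3/8$, so \eqref{eq:printed} asserts $\Delta_n\le e^{-(n-1)/8}$.

(ii) Take $D$ states, one action, zero reward, $\eta\le1$ and $n\ge2$. Let every state lead to state $1$, and let $\bq_0$ be the indicator of that state. Every coordinate of $\Delta_1$ is at least $\gamma\eta_1$, so $|\Delta_1|\ge\gamma\eta_1\sqrt D$. The right side of \eqref{eq:printed} is at most $1$.

(iii) Take one state, two actions with rewards $1+\xi_t$ and $1-\xi_t$, and $\bq_0=\bq^\star$. Then $\sigma_2=\sqrt2$, $\kappa=1-\gamma$ and $\Delta_t=(Y_t+X_t,Y_t-X_t)$, where $X_0=Y_0=0$ and
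\[
X_t=(1-\eta_t)X_{t-1}+\eta_t\xi_t,\qquad Y_t=(1-\kappa\eta_t)Y_{t-1}+\gamma\eta_t|X_{t-1}|.
\]
For $i\le s$ we have $\eta_i^2\ge\frac12\eta_s(1-(1-\eta_i)^2)$. Telescoping gives $\IE X_s^2\ge\frac12\eta_s(1-\prod_{j\le s}(1-\eta_j)^2)$. As $X_s$ is a weighted sum of signs, $\IE X_s^4\le3(\IE X_s^2)^2$. H\"older's inequality then gives, uniformly in $s\ge\lfloor n/4\rfloor$,
\[
\IE|X_s|\ge\sqrt{\IE X_s^2/3}\ge(1-o(1))\sqrt{\eta_s/6}.
\]
Let $k\le t$ be the largest index with $\eta_{k-1}\ge\delta_n/2$. For large $n$ we have $k\ge n/2$, and $\eta_{k-1}\ge(\eta_t+\delta_n)/3$. If $k<t$, comparison with an integral gives $\kappa\sum_{j>k}\eta_j\le(\eta_k/\delta_n)^{1+1/\nu}\le1/2$. So $Y_t\ge Y_k/2$ in all cases, and
\[
\IE Y_t\ge\frac{\gamma}{2\kappa}\Big(1-\prod_{n/4<j\le k}(1-\kappa\eta_j)\Big)\min_{\lfloor n/4\rfloor\le s<k}\IE|X_s|
\ge(1-o(1))\frac{\gamma\sigma_2}{12\kappa}\sqrt{\eta_t+\delta_n}.
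\]
Since $|\Delta_t|_\infty\ge Y_t$, the lower bound follows.

Now take $\eta=\kappa/2$. Then $c_3\ge\kappa/2$ and $\tau_n\le2^{\nu+1}\delta_n$. The right side of \eqref{eq:printed} is therefore at most $C_\nu\sigma_2\kappa^{-1/2}\sqrt{\eta_t+\delta_n}$, with $C_\nu$ depending only on $\nu$. This contradicts the lower bound for $\gamma$ near $1$.

(iv) Take one action, two states that lead to each other, rewards $1+\xi_t$ and $1-\xi_t$, and $\bq_0=\bq^\star$. Then $\Delta_t=(X_t,-X_t)$ with $X_t=(1-(1+\gamma)\eta_t)X_{t-1}+\eta_t\xi_t$. For each fixed $t$,
\[
\lim_{n\to\infty}\IE X_t^2=\eta^2\sum_{i=0}^{t-1}((1+\gamma)\eta-1)^{2i}\ge t\eta^2 .\qedhere
\]
\end{proof}

\section{Appendix C: Unstable initial steps}
\begin{proof}[Proof of Proposition \ref{prop:large}]
An update with step $u$ is Lipschitz in the maximum norm with constant $\rho(u)=|1-u|+\gamma u$. Let $m$ be the first index with $\eta_m\le1$. Run a second sequence from $\bq'_m=\bq^\star$ with the same samples. Its steps form a \pdtz\ schedule with horizon $n-m$ and leading constant $\eta_m$. Since $\eta_m^{1/\nu}/(n-m)=\eta^{1/\nu}/n$, Theorem \ref{thm:main} gives
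\[
\|\bq'_t-\bq^\star\|_{p,\infty}\le\frac{\sigma_p}{1-\gamma}\sqrt{\eta_t+\delta_n},\qquad t\ge m.
\]
Use $|\Delta_j|_\infty\le\rho(\eta_j)|\Delta_{j-1}|_\infty+\eta|Z_j|$ up to time $m$, and the Lipschitz bound afterwards. This gives
\[
\|\bq_t-\bq'_t\|_{p,\infty}\le(|\Delta_0|_\infty+n\eta\sigma_p)\max_{0\le s\le m}\exp\sum_{j=s+1}^t(\rho(\eta_j)-1).
\]
The summands are first nonnegative and then nonpositive, so the maximum is attained at $s=0$ or $s=m$. They are at least $-1$, so replacing $n$ by $t\ge(1-c)n$ in the upper limit adds at most $cn$. It therefore suffices that, for $t=n$, both sums divided by $n$ have negative limits. For $s=m$ this is clear, since the summands equal $-(1-\gamma)\eta_j$ and $m/n\to1-\eta^{-1/\nu}<1$. For $s=0$ the limit is
\[
\int_0^1(\rho(\eta x^\nu)-1)\,dx=\frac{2}{\nu+1}\big(d-\nu(1-\eta^{-1/\nu})\big),\qquad d=\frac{(1+\gamma)\eta}{2}-1\ge0 .
\]
The quantity $\nu(1-\eta^{-1/\nu})=\int_0^{\log\eta}e^{-z/\nu}dz$ increases with $\nu$, so it is at least $(1-\eta^{-p})/p\ge(1-\eta^{-2})/p$. It remains to check that $pd<1-\eta^{-2}$, and we may assume $d>0$.

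With $r=d/\gamma$, the bound on $\eta$ in \eqref{eq:range} rearranges to $p\gamma<1-(1-\gamma)r/\eta$. Hence $\gamma<1/2$ and $pd<r-(1-\gamma)r^2/\eta$. If $\eta\ge2$, maximize over $r$ and use $c_2\ge(1-\gamma)^2+2\gamma^2\ge2/3$ to get
\[
pd<\frac{\eta}{4(1-\gamma)}<\frac1{2c_2}\le\frac34\le1-\eta^{-2}.
\]
If $1<\eta<2$, then $pd<r-r^2/4=1-(1-r/2)^2$. In this case $r=\eta/2-(1-\eta/2)/\gamma\le3\eta/2-2$, so $1-r/2\ge2-3\eta/4\ge1/\eta$, as required.
\end{proof}

\section{Appendix D: Proof of the central limit theorem}
\begin{proof}[Proof of Theorem \ref{thm:clt}]
We use the linearization of \citet{Li} and BLW:
\[
\Delta_t=(I-\eta_tG)\Delta_{t-1}+\eta_t(Z_t+M_t+r_t),
\]
where $M_t=(\widehat B_t-B)\bq_{t-1}-Z_t$ and $r_t=\gamma(H^{\pi_{\bq_{t-1}}}-H^{\pi^\star})\bq_{t-1}$. The $M_t$ are martingale differences with $|M_t|_\infty\le2|\Delta_{t-1}|_\infty$. Each of the two policies is greedy for its own Q-function, so $0\le r_t\le\gamma(H^{\pi_{\bq_{t-1}}}-H^{\pi^\star})\Delta_{t-1}$ coordinatewise. Hence $|r_t|_\infty\le L|\Delta_{t-1}|_\infty^2$.

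Fix $T>b$, and put $J=\lfloor TN\rfloor$ and $m=\lfloor bN\rfloor$. Since $\eta_{n-k}=N^{-1}\eta(k/N)^\nu$, Theorem \ref{thm:main} or Proposition \ref{prop:large} gives
\begin{equation}\label{eq:window}
\limsup_{n\to\infty}\max_{0\le k\le J}N\|\Delta_{n-k}\|_2^2\le C(1+T^\nu),
\end{equation}
with $C$ independent of $T$. Let $\Phi_{l,k}=\prod_{l\le j<k}(I-\eta_{n-j}G)$ and $F_{n,k}=\eta_{n-k}\sum_{l=0}^{k\wedge(m-1)}\Phi_{l,k}$. Unrolling from time $n-J$,
\begin{equation}\label{eq:unroll}
\frac1{\sqrt N}\sum_{l=0}^{m-1}\Delta_{n-l}
=\frac1{\sqrt N}\sum_{l=0}^{m-1}\Phi_{l,J}\Delta_{n-J}
+\frac1{\sqrt N}\sum_{k=0}^{J-1}F_{n,k}(Z_{n-k}+M_{n-k}+r_{n-k}).
\end{equation}
The window contains $O(N)$ steps of size $O(1/N)$, and the factors of $\Phi_{l,k}$ commute. So $\Phi_{l,k}=\exp(-G\sum_{l\le j<k}\eta_{n-j})+O(1/N)$. Riemann sums then give $F_{n,k}=F(k/N)+o(1)$ uniformly in $k\le J$.

By \eqref{eq:window}, the $M$-terms in \eqref{eq:unroll} contribute $O(N^{-1/2})$ in $\mathcal L_2$, by orthogonality. The $r$-terms contribute $O(N^{-1/2})$ in $\mathcal L_1$. The $Z$-terms are i.i.d.\ square-integrable vectors with bounded weights. By the Lindeberg--Feller theorem, their contribution converges weakly to $\mathcal N(0,\int_0^TF\operatorname{Cov}(Z_1)F^\top dx)$.

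For $u\in[0,1]$, the matrix $I-uG$ contracts the maximum norm by the factor $1-(1-\gamma)u$. So the $\mathcal L_1$ norm of the first term on the right of \eqref{eq:unroll} has limit superior at most
\[
C'\sqrt{1+T^\nu}\,\exp\Big(-\frac{(1-\gamma)\eta(T^{\nu+1}-b^{\nu+1})}{\nu+1}\Big),
\]
which tends to $0$ as $T\to\infty$. The same contraction shows that $F$ is square-integrable. Letting $n\to\infty$ and then $T\to\infty$ \citep[Theorem 3.2]{Bil}, the left side of \eqref{eq:unroll} converges weakly to $\mathcal N(0,b^2\Sigma)$. Since $m/N\to b$, the theorem follows.
\end{proof}

\section{Auxiliary Results}
The following inequality expresses the well-known $2$-smoothness of $\mathcal L_p$; see \citet{Pin} and \citet{Rio}. We include the standard proof.

\begin{lemma}\label{lem:smooth}
Let $p\ge2$, and let $X,Y\in\mathcal L_p$ be independent random vectors with $\IE Y=0$. Then $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$.
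\end{lemma}
\begin{proof}
Append a constant coordinate $\varepsilon>0$ to $X$ and a zero coordinate to $Y$. Then $f(s)=\IE|X+sY|^p$ is positive, and it is twice continuously differentiable by dominated convergence. We have $f'(0)=p\,\IE[|X|^{p-2}\langle X,Y\rangle]=0$. By H\"older's inequality,
\[
f''(s)\le p(p-1)\IE\big[|X+sY|^{p-2}|Y|^2\big]\le p(p-1)f(s)^{1-2/p}\|Y\|_p^2 .
\]
Since $2/p\le1$, the function $g=f^{2/p}$ satisfies $g'(0)=0$ and $g''\le\frac2pf^{2/p-1}f''\le2(p-1)\|Y\|_p^2$. Hence $g(1)\le g(0)+(p-1)\|Y\|_p^2$. Now let $\varepsilon\to0$.
\end{proof}

\end{document}
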